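# Uniform Berry–Esseen bounds for least absolute deviation estimation in AR(1) processes with roots close to unity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Berry–Esseen theorem for the least absolute deviation estimator of an autoregressive root $\rho$ and for its $t$-type statistic. When the noise has a third moment, their Kolmogorov distances from explicit Ornstein–Uhlenbeck functionals are at most $C(n^{-1}+||\rho|-1|)^{1/2}$, with one constant for all sample sizes, roots and initial values. This order is optimal. A version of the bound holds under finite variance alone, and it contains the limit theorems of Ma, Sang and Yang (2023) for these statistics. For very nearly unit roots we also find the leading error term in their Cauchy and normal limits.

## 1. Introduction

Let the observations follow the first order autoregression
$$y_i=\rho y_{i-1}+\epsilon_i,\qquad 1\le i\le n,\tag{1.1}$$
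with independent and identically distributed (i.i.d.) noise. When $\rho$ is near one, the limit law of the ordinary least squares (OLS) estimator depends both on $n(\rho-1)$ and on the size of $y_0$; see Chan and Wei (1987), Phillips (1987), Phillips and Magdalinos (2007), and Andrews and Guggenberger (2008). Approximations that hold across these regimes are therefore valuable. For the OLS $t$-statistic, Mikusheva (2007) showed that the Ornstein–Uhlenbeck approximation is uniform over non-explosive roots, and Mikusheva (2015) gave a second order expansion. More recently, Magdalinos and Petrova (2025) constructed instrumental variable inference valid for all roots. Andrews, Li and Zheng (2026) constructed least squares intervals valid for arbitrary initial values.

The theory of the least absolute deviation (LAD) estimator has been developed one regime at a time. Herce (1996) treated the unit root, and Chan, Peng and Qi (2006) treated local unit roots with infinite variance. Zhou and Lin (2014) and Wang *et al.* (2020) studied $\rho_n\to1$ with $n|\rho_n-1|\to\infty$; see Katsouris (2022) for quantile versions. The closest work to ours is Ma, Sang and Yang (2023). They obtained Cauchy and normal limits when $n(\rho_n-1)\to0$ and the process starts in the distant past. They also obtained diffusion limits when $n(\rho_n-1)\to\gamma\neq0$, $y_0=0$ and a moment of order greater than two exists. Wu, Wu and Xiao (2024) derived the local unit root limit for heteroskedastic mixing noise. These are all weak limit theorems, without error bounds. Berry–Esseen bounds are known for quantiles of mixing sequences (Lahiri and Sun, 2009) and for M-estimators of geometrically ergodic chains (Hervé, Ledoux and Patilea, 2012), but the dependence conditions there do not hold uniformly near a unit root.

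Our aim is a single finite sample inequality for the LAD estimator which covers both sides of unity and every initial value, and whose order is optimal. We know of no earlier rate of convergence for its distribution near a unit root. The main difficulty is the discontinuity of the score. Already for the sample median, linearization leaves a remainder of order $n^{-1/4}$, so bounding that remainder cannot give the order $n^{-1/2}$.

Section 2 states the results, and Section 3 comments on their scope. The proofs are in Section 4, and the Appendix contains the quoted theorems and the proofs of the lemmas.

In what follows, $\Phi$ and $\phi$ are the standard normal distribution function and density, $\mathcal C$ is a standard Cauchy variable, and $d_K(X,Y)=\sup_x|\mathbb P(X\le x)-\mathbb P(Y\le x)|$. We write $[x]$ for the integer part, $\mathbb I_A$ for an indicator, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm and $\|\cdot\|$ for the $L^2[0,1]$ norm. We put $\operatorname{sign}(0)=0$ and $\log_+=\max(\log,0)$. The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line and depend only on the law of $\epsilon_1$.

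## 2. Main results

We make two assumptions on the noise in (1.1).

(i). The $\epsilon_i$, $i\in\mathbb Z$, are i.i.d., with $\mathbb E\epsilon_1=0$ and $\mathbb E\epsilon_1^2=\sigma^2<\infty$.

(ii). The median of $\epsilon_1$ is zero, and $\epsilon_1$ has a bounded density $f$ with $f(0)>0$ and $f(t)-f(0)=O(|t|)$ as $t\to0$.

These follow from the assumptions of Ma, Sang and Yang (2023), who require a bounded derivative of $f$ on the whole line.

Let $\hat\rho_{\rm LAD}$ be any measurable minimizer of $t\mapsto\sum_{i=1}^n|y_i-ty_{i-1}|$. Put $V_n=\sum_{i=1}^ny_{i-1}^2$ and
$$D_n=2\sigma f(0)\,n(\hat\rho_{\rm LAD}-\rho),\qquad T_n=2f(0)\sqrt{V_n}\,(\hat\rho_{\rm LAD}-\rho).$$

### 2.1. The case of an arbitrary root and initial value

Let $W,W_1$ be the coordinates of a bivariate Brownian motion with unit variances and correlation
$$r=\operatorname{sign}(\rho)\,\mathbb E|\epsilon_1|/\sigma\in(-1,1).$$
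For real $\gamma$ and $a$, let $J$ solve ${\rm d}J=\gamma J\,{\rm d}t+{\rm d}W$ with $J(0)=a$, and define
$$\mathscr D(\gamma,a)=\frac{\int_0^1J\,{\rm d}W_1}{\|J\|^2},\qquad \mathscr L(\gamma,a)=\frac{\int_0^1J\,{\rm d}W_1}{\|J\|}.$$
A random $a$ is taken independent of $(W,W_1)$. The error will be measured by
$$n_*=\min\Big\{n,\frac1{||\rho|-1|}\Big\},\qquad \ell(u)=\mathbb E\Big[\epsilon_1^2\min\Big\{1,\frac{|\epsilon_1|}{\sqrt u}\Big\}\Big].$$
By (i), $\ell(u)\to0$ as $u\to\infty$.

**Theorem 2.1 (The uniform bound).** *Assume (i) and (ii). Let $n\ge2$ and $\rho\ne0$, and let $y_0$ be independent of $\epsilon_1,\dots,\epsilon_n$. Put $\gamma=n\log|\rho|$ and $a=y_0/(\sigma\sqrt n)$. Then*
$$d_K\big(D_n,\mathscr D(\gamma,a)\big)+d_K\big(T_n,\mathscr L(\gamma,a)\big)\le C\,\ell(n_*),\tag{2.1}$$
*where $C$ depends only on the law of $\epsilon_1$. In particular, if $\mathbb E|\epsilon_1|^{2+\delta}<\infty$ for some $0<\delta\le1$, the left side is at most $C(n^{-1}+||\rho|-1|)^{\delta/2}$.*

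**Theorem 2.2 (Optimality).** *Assume (i) and (ii), and suppose that $f'(0)$ exists with $|f'(0)|\ge20f(0)^2$. If $\rho>0$ and $n_*$ is sufficiently large, then, for nonrandom $y_0$ and with $\gamma,a$ as above,*
$$\liminf_{y_0\to\infty}\ \min\big\{d_K(D_n,\mathscr D(\gamma,a)),\ d_K(T_n,\mathscr L(\gamma,a))\big\}\ge c\,(n^{-1}+|\rho-1|)^{1/2}.$$

**Remark 2.1.** The bound (2.1) tends to zero along every sequence with $n\to\infty$ and $|\rho_n|\to1$, whatever the initial values. The processes $K,L$ in Theorem 2.3 of Ma, Sang and Yang (2023) are given by ${\rm d}K=e^{-\gamma(1-t)}{\rm d}W_1$ and $L(t)=e^{\gamma(1-t)}J(t)$, with $a=0$. By continuity in $\gamma$, that theorem follows from (2.1), without its moment condition of order $2+\delta$. With a third moment, the error in (2.1) is of order at most $n^{-1/2}$ whenever $n(\rho_n-1)$ is bounded.

Their Theorem 2.4 says that $\mathscr L(\gamma,0)$ tends to the standard normal law as $|\gamma|\to\infty$. Since (2.1) is uniform in $\gamma$, the limits in $n$ and $\gamma$ may now be taken simultaneously, provided $\rho_n\to1$.

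**Remark 2.2.** Smooth, compactly supported densities can satisfy the hypotheses of Theorem 2.2. Start from a smooth symmetric density that is positive at zero. Add a small odd function $g$, supported near zero and steep there, with $\int_0^\infty g=\int_0^\infty tg(t)\,{\rm d}t=0$. Thus no further moment or smoothness assumption improves the order $n_*^{-1/2}$.

### 2.2. The case $n(\rho_n-1)\to0$ with a distant initial value

Now let $y_0=\sum_{j=0}^{\kappa_n}\rho_n^j\epsilon_{-j}$. Theorems 2.1 and 2.2 of Ma, Sang and Yang (2023) concern the following two settings.

(a). The near-stationary case: $0<\rho_n<1$, $n(1-\rho_n)\to0$ and $\kappa_n=\infty$.

(b). The near-explosive case: $\rho_n>1$, $\kappa_n/n\to\infty$ and $\kappa_n(\rho_n-1)\to0$.

Put $v_n=\sum_{j=0}^{\kappa_n}\rho_n^{2j}$ and $\omega_n=\sqrt{n/v_n}$. Then $v_n=(1-\rho_n^2)^{-1}$ in (a), $v_n\sim\kappa_n$ in (b), and $\omega_n\to0$ in both.

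**Theorem 2.3 (The leading error term).** *Assume (i), (ii), and either (a) or (b). As $n\to\infty$, uniformly in $x\in\mathbb R$,*
$$\mathbb P\big(2\sigma f(0)\sqrt{nv_n}\,(\hat\rho_{\rm LAD}-\rho_n)\le x\big)=\mathbb P(\mathcal C\le x)+\frac{r\omega_n}{2\pi}\log_+\frac1{\omega_n\sqrt{1+x^2}}+O(\omega_n+\ell(n))$$
*and*
$$\mathbb P(T_n\le x)=\Phi(x)+\frac{r\omega_n}{2\pi}\,e^{-x^2/2}\log\frac1{\omega_n}+O(\omega_n+\ell(n)).$$
*Hence the Kolmogorov distances to the Cauchy and normal limits both equal*
$$\frac{\mathbb E|\epsilon_1|}{2\pi\sigma}\,\omega_n\log\frac1{\omega_n}+O(\omega_n+\ell(n)).$$

**Remark 2.3.** Keeping only the first term of each expansion gives the two theorems just cited. For an example, take (a) with $1-\rho_n=n^{-\beta}$ and a finite third moment. If $1<\beta\le2$, both distances are asymptotic to
$$\frac{r(\beta-1)}{2\sqrt2\,\pi}\,n^{(1-\beta)/2}\log n.$$
If $\beta>2$, they are $O(n^{-1/2})$. The approximation in Theorem 2.1 has error $O(n^{-1/2})$ for every $\beta>1$.

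## 3. Concluding remarks

One family of Ornstein–Uhlenbeck laws describes the LAD estimator throughout the mildly stationary, local, very nearly unit root and mildly explosive regimes, near $1$ and near $-1$. Finite variance suffices for uniform convergence, and a third moment gives the optimal uniform order.

The results concern i.i.d. noise and treat $f(0)$, $\sigma$ and $r$ as known. Estimating these adds an error that is not studied here. The lower bound concerns the worst initial value. We do not claim that the order $|\rho-1|^{1/2}$ is attained for each fixed $y_0$ when $n|\rho-1|\to\infty$.

## 4. Proof of main results

The proof of Theorem 2.1 has three steps. We first condition on every fourth observation, which makes the score a sum of independent terms. The distribution function of the estimator then becomes, up to the desired error, the mean of a smooth function of the conditioning variables. We next replace these variables by Gaussian ones. Finally, we couple the Gaussian chain with the diffusion.

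Conditioning to create independent blocks is an established device for weakly dependent sums; see Götze and Hipp (1983) and Jirak (2016). The replacement is Lindeberg's method for smooth functions, as in Chatterjee (2006). Using the terms already replaced for smoothing follows Bolthausen (1982). The work here lies in making the estimates uniform in $\rho$ and $y_0$.

By scaling we take $\sigma=1$. Three elementary facts will be used throughout. First, put $\hat\delta=\hat\rho_{\rm LAD}-\rho$ and
$$S(\delta)=\sum_{i=1}^ny_{i-1}\operatorname{sign}(\epsilon_i-\delta y_{i-1}).$$
Since $-S(\delta)$ is a subgradient of the convex function $\sum_i|\epsilon_i-\delta y_{i-1}|$,
$$\{S(\delta)<0\}\subset\{\hat\delta\le\delta\},\qquad\{\hat\delta<\delta\}\subset\{S(\delta)\le0\}.\tag{4.1}$$

Second, for $s,s'\in[c,1]$, $u>0$ and real $x,U,U'$,
$$\Big|\Phi\Big(\frac{xu-U'}{s'}\Big)-\Phi\Big(\frac{x-U}s\Big)\Big|\le C\big(|U-U'|+|s-s'|+(1+|U|)|u-1|\big).\tag{4.2}$$
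This is trivial if $|u-1|>1/2$. Otherwise, change one variable at a time and use $|x|\phi((xu-U)/s)\le C(1+|U|)$.

Third, put $\tau=\int_0^1J\,{\rm d}W/\|J\|$. Conditioning on $J$ and $W$, as in Herce (1996), gives
$$\mathbb P\big(\mathscr L(\gamma,a)\le x\|J\|^\alpha\big)=\mathbb E\,\Phi\Big(\frac{x\|J\|^\alpha-r\tau}{\sqrt{1-r^2}}\Big),\qquad\alpha\in\{0,1\}.\tag{4.3}$$
The left side is the distribution function of $\mathscr L$ when $\alpha=0$, and that of $\mathscr D$ when $\alpha=1$.

### 4.1. The case of an arbitrary root and initial value

By conditioning, we may take $y_0$ nonrandom. The function $\ell$ is nonincreasing and $\ell(u)\ge cu^{-1/2}$ for $u\ge1$, so we may also take $n_*$ larger than any given constant. Put
$$m=[n/4],\qquad N=[n_*/100],\qquad\theta=\rho^4,\qquad\nu=(1+\rho^2+\rho^4+\rho^6)^{1/2},\qquad\lambda=2f(0)\nu^2.$$
Then
$$N\le m/20,\qquad N|\log\theta|\le1,\qquad\min\{m,1/|\log\theta|\}\le CN,\qquad\nu=2+O(1/N).\tag{4.4}$$
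Consequently the weights
$$w_k=\frac1m+\frac1N\big(e^{-k|\log\theta|/4}+e^{-(m-k)|\log\theta|/4}\big)$$
satisfy $\sum_{k=1}^mw_k\le C$.

We write $X=O_*(x)$ if, for each $p$, we have $\|X/x\|_p\le C_p$ once $n_*$ exceeds a threshold depending on $p$. The constants and thresholds are uniform in all parameters except the noise law. Products of $O_*(1)$ variables are $O_*(1)$, and only finitely many values of $p$ are used.

For $1\le k\le m$ and $1\le j\le4$, let $e_{kj}=\epsilon_{4(k-1)+j}$ and
$$\xi_k=\frac1\nu\sum_{j=1}^4\rho^{4-j}e_{kj},\qquad\psi_k(t)=\frac1\nu\sum_{j=1}^4\rho^{j-1}\operatorname{sign}(e_{kj}-\nu\rho^{j-1}t).$$
Put $\mu(t,\xi_k)=\mathbb E[\psi_k(t)\mid\xi_k]$ and $\zeta_k=\mu(0,\xi_k)$. Both $\xi_k$ and $\psi_k(0)$ have mean zero and variance one. Since $|\xi_k|\le C\max_j|e_{kj}|$,
$$N^{-1/2}+\mathbb E\big[\xi_1^2\min\{1,|\xi_1|/\sqrt N\}\big]\le C\ell(n_*).\tag{4.5}$$

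The variables $Y_k=y_{4k}/\nu$ satisfy $Y_k=\theta Y_{k-1}+\xi_k$. Define $\mathbf Y=(Y_0,\dots,Y_{m-1})$, $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_m)$ and
$$q=|\mathbf Y|,\qquad M=\langle\mathbf Y,\boldsymbol\zeta\rangle,\qquad U=M/q,\qquad\Lambda^2=q^2+N\max_{0\le k\le m}Y_k^2+mN.$$
Let $\mathbf b_k=\partial\mathbf Y/\partial\xi_k=(\theta^{j-1-k}\mathbb I_{\{j>k\}})_{j=1}^m$, and set
$$h=\begin{cases}\sqrt{mN},&\theta\le1,\\ \sqrt N\,|\mathbf b_1|,&\theta>1,\end{cases}\qquad B=|\mathbb E\mathbf Y|+h,\qquad\Omega=\Big\{\max_k|\xi_k|\le\sqrt m\Big\}.$$

We use the same notation when other independent pairs $(\xi_k,\zeta_k)$ drive the recursion. Call a pair *regular* if $\xi_k$ has mean zero, variance one and a density bounded by $K$, and $\mathbb Ee^{t\zeta_k}\le e^{Kt^2}$ for all real $t$. For a suitable fixed $K$, our pairs and the centered Gaussian pairs with the same covariance are regular. The next two lemmas are proved in the Appendix.

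**Lemma 4.1.** *Let the pairs be independent and regular, except possibly for one that equals a constant $(u,v)$. Put $v=0$ if there is no exception. The following hold uniformly in $Y_0,u,v$.*

(1). *$1/q=O_*((mN)^{-1/2})$. This also holds conditionally on any collection of the $\xi_j$ that leaves out at least $m/5$ consecutive regular ones.*

(2). *$\mathbb Eq^2\le CB^2$, $\mathbb P(q\le th)\le Ct$ and $\mathbb P(q\le tB)\le Ct^{2/3}$ for $t>0$.*

(3). *$U=O_*(1+|v|)$.*

(4). *If the exceptional pair has index $k$ and $u=0$, then $\mathbb E|Y_{k-1}/q|^3\le Cw_kN^{-1/2}$.*

(5). *If there is no exception, then $\mathbb E\Lambda^2\le CB^2$ and $\mathbb I_\Omega\Lambda/q=O_*(1)$. For Gaussian pairs the indicator may be omitted.*

**Lemma 4.2.** *Consider one block of the original noise, and omit the index $k$.*

(1). *The number $s=(\mathbb E\operatorname{Var}(\psi(0)\mid\xi))^{1/2}$ lies in $[c,1]$.*

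(2). *For $|t|\le c$, we have $\mu(t,\xi)=\mu(0,\xi)+\int_0^t\dot\mu(u,\xi)\,{\rm d}u$, where $\mathbb E\dot\mu(t,\xi)=-\lambda+O(|t|)$ and $\mathbb E\dot\mu(t,\xi)^2\le C$.*

(3). *Let $Z_j=\max_{i\ne j}|e_i|$. There is a function $G\ge0$ with $\mathbb EG(\xi)\le C$ such that, simultaneously for all $j$, $|t|\le1$ and $0\le\varepsilon\le1$,*
$$\mathbb P(|e_j-t|\le\varepsilon Z_j\mid\xi)\le\varepsilon G(\xi).$$

Let $\mathcal G_k=\sigma(\xi_1,\dots,\xi_k)$ and $\mathcal G=\mathcal G_m$. A subscript $\mathcal G$ denotes conditioning on $\mathcal G$. Given $\mathcal G$, the $m$ blocks and the remaining $n-4m$ innovations are independent, and the law of block $k$ depends only on $\xi_k$. Group the terms of the score by blocks:
$$S(\delta)=\sum_{k=1}^m\big\{\nu^2Y_{k-1}\psi_k(\delta Y_{k-1})+R_k(\delta)\big\}+R_{m+1}(\delta).\tag{4.6}$$
Here the $k$th brace is the contribution of block $k$, which defines $R_k$, and $R_{m+1}$ collects the last $n-4m$ terms. Put
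$$\mathcal E(\delta)=\frac{|\nu^{-2}\mathbb E_{\mathcal G}S(\delta)-M+\lambda q^2\delta|}{\Lambda}+\frac{\big|\sum_{k\le m}Y_{k-1}^2\operatorname{Var}_{\mathcal G}\psi_k(\delta Y_{k-1})-s^2q^2\big|}{\Lambda^2}+\frac{\big(\sum_{k\le m+1}\mathbb E_{\mathcal G}R_k(\delta)^2\big)^{1/2}}{\Lambda}.$$

**Proposition 4.1.** *There is a $\mathcal G$-measurable $\eta\ge N^{-1/2}$ with $\|\eta\|_{3/2}\le CN^{-1/2}$ such that*
$$\mathcal E(\delta)\le\eta\,(1+|\delta|\Lambda)^3\qquad\text{whenever }|\delta|\Lambda\le N^{1/4}.$$

*Proof.* Fix $1\le A\le2N^{1/4}$, and let $\mathcal E_A=\sup_{|\delta|\le A/\Lambda}\mathcal E(\delta)$. We first show that, for $b\ge\sqrt{mN}$,
$$\big\|\mathcal E_A\,\mathbb I_{\{b/2<\Lambda\le b\}}\big\|_2\le CA^2N^{-1/2}.\tag{4.7}$$
On this event the relevant $\delta$ satisfy $|\delta|\le\bar\delta:=2A/b$. Let $\chi_k$ be the indicator of
$$\sum_{j<k}Y_j^2+N\max_{j<k}Y_j^2+mN\le b^2.$$
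It is $\mathcal G_{k-1}$-measurable and equals one on $\{\Lambda\le b\}$, so we may insert it in every sum over $k\le m$. We have
$$\sum_k\chi_kY_{k-1}^2\le b^2,\qquad\sum_k\chi_k|Y_{k-1}|\le b\sqrt m,\qquad\max\big\{\chi_k|Y_{k-1}|,\sqrt m,\sqrt b\big\}\le\frac b{\sqrt N}.\tag{4.8}$$
In particular, $\bar\delta$ and $\bar\delta\chi_k|Y_{k-1}|$ are small enough for Lemma 4.2. We repeatedly split an adapted sum $\sum X_k$ into its compensator $\sum\mathbb E[X_k\mid\mathcal G_{k-1}]$ and a martingale, whose $L^2$ norm is at most $(\sum\mathbb EX_k^2)^{1/2}$.

*The main part of the mean.* By Lemma 4.2(2),
$$\sum_k\chi_k\big\{Y_{k-1}\mu(\delta Y_{k-1},\xi_k)-Y_{k-1}\zeta_k+\lambda\delta Y_{k-1}^2\big\}=\int_0^\delta\sum_k\chi_kY_{k-1}^2\big\{\dot\mu(uY_{k-1},\xi_k)+\lambda\big\}\,{\rm d}u.$$
For fixed $u$, the compensator of the integrand is bounded by $C\bar\delta\sum\chi_k|Y_{k-1}|^3\le CAb^2/\sqrt N$. Its martingale part has $L^2$ norm at most $Cb^2/\sqrt N$. Hence the supremum of the absolute value of the integral over $|\delta|\le\bar\delta$ has $L^2$ norm at most $CA^2b/\sqrt N$.

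*The variance.* The martingale $\sum\chi_kY_{k-1}^2(\operatorname{Var}_{\mathcal G}\psi_k(0)-s^2)$ has $L^2$ norm at most $Cb^2/\sqrt N$. Also,
$$|\operatorname{Var}_{\mathcal G}\psi_k(\delta Y_{k-1})-\operatorname{Var}_{\mathcal G}\psi_k(0)|\le C\sum_j\mathbb P_{\mathcal G}\big(|e_{kj}|\le3\bar\delta|Y_{k-1}|\big).$$
The right side is bounded, and its mean given $\mathcal G_{k-1}$ is at most $C\bar\delta|Y_{k-1}|$. After multiplication by $\chi_kY_{k-1}^2$ and summation, its $L^2$ norm is at most $CAb^2/\sqrt N$.

*The remainders.* Within block $k$, the regressor attached to $e_j$ is
$$x_j=\nu\rho^{j-1}Y_{k-1}+z_j,\qquad z_j=\sum_{i<j}\rho^{j-1-i}e_i,\qquad|z_j|\le4Z_j.$$
Put $t_j=\delta\nu\rho^{j-1}Y_{k-1}$. Then $R_k=R_{k0}+R_{k1}+R_{k2}$, where
$$R_{k0}=\sum_jz_j\operatorname{sign}(e_j),\qquad R_{k1}=\sum_jz_j\{\operatorname{sign}(e_j-\delta x_j)-\operatorname{sign}(e_j)\},$$
$$R_{k2}=\sum_j\nu\rho^{j-1}Y_{k-1}\{\operatorname{sign}(e_j-t_j-\delta z_j)-\operatorname{sign}(e_j-t_j)\}.$$

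The variables $\mathbb E_{\mathcal G}R_{k0}$ are i.i.d. and centered, so their sum has $L^2$ norm at most $C\sqrt m$.

Next, $|\mathbb E_{\mathcal G}R_{k1}|\le2\sum_j\mathbb E_{\mathcal G}[|z_j|\mathbb I_{\{|e_j|\le\bar\delta|x_j|\}}]$. This majorant has second moment at most $C$. Its mean given $\mathcal G_{k-1}$ is at most $C\bar\delta(|Y_{k-1}|+1)$, because $e_j$ has a bounded density and is independent of the earlier noise. By (4.8), its sum with weights $\chi_k$ has $L^2$ norm at most $CA\sqrt m$.

For $R_{k2}$, put $g_k=\min\{1,\bar\delta G(\xi_k)\}$, so that $\mathbb Eg_k^2\le\mathbb Eg_k\le C\bar\delta$. When $\chi_k=1$, Lemma 4.2(3) gives
$$\mathbb E_{\mathcal G}|R_{k2}|\le C|Y_{k-1}|g_k,\qquad\mathbb E_{\mathcal G}R_{k2}^2\le CY_{k-1}^2g_k.$$
Moreover,
$$\Big\|\sum_k\chi_k|Y_{k-1}|g_k\Big\|_2\le C\big(A\sqrt m+\sqrt{Ab}\big)\le CAb/\sqrt N.$$
Since $|R_{k0}+R_{k1}|\le\sum_j|z_j|$, we also obtain
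$$\mathbb E\sup_{|\delta|\le\bar\delta}\sum_{k\le m}\chi_k\mathbb E_{\mathcal G}R_k^2\le C(m+\bar\delta b^2)\le CAb^2/N.$$
Finally, $\mathbb E_{\mathcal G}R_{m+1}^2\le C(Y_m^2+1)\le C\Lambda^2/N$. These estimates prove (4.7).

Now take $b=2^jB$ with $j\in\mathbb Z$. Since $q\le\Lambda$, parts (2) and (5) of Lemma 4.1 give $\mathbb P(b/2<\Lambda\le b)\le C2^{-2|j|/3}$. By Hölder's inequality,
$$\|\mathcal E_A\|_{3/2}\le CA^2N^{-1/2}\sum_j2^{-|j|/9}\le CA^2N^{-1/2}.$$
It suffices to take $\eta=N^{-1/2}+8\sum_AA^{-3}\mathcal E_A$, where $A$ runs over the powers of two in $[1,2N^{1/4}]$. ∎

For $x\in\mathbb R$ and $\alpha\in\{0,1\}$, define
$$H=H(M,q)=\Phi\Big(\frac{x(\nu^2q/n)^\alpha-M/q}{s}\Big).$$

**Proposition 4.2.** *Uniformly in $x$, we have $\mathbb P(T_n\le x)=\mathbb EH+O(\ell(n_*))$ for $\alpha=0$, and $\mathbb P(D_n\le x)=\mathbb EH+O(\ell(n_*))$ for $\alpha=1$.*

*Proof.* Put $\bar\eta=\eta(\Lambda/q)^6$. We claim that
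$$\sup_z\Big|\mathbb P_{\mathcal G}(\lambda q\hat\delta\le z)-\Phi\Big(\frac{z-U}s\Big)\Big|\le C\bar\eta(1+|U|)^6.\tag{4.9}$$
We may assume that $\bar\eta$ is smaller than a fixed small constant. Let $|z|\le z_0:=\bar\eta^{-1/6}$ and $\delta=z/(\lambda q)$. Then $|\delta|\Lambda\le N^{1/12}/\lambda$, so Proposition 4.1 applies. Put $\varepsilon=\bar\eta(1+|z|)^3\le8\bar\eta^{1/2}$. By that proposition and Minkowski's inequality, $S(\delta)/(\nu^2q)$ has conditional mean $U-z+O(\varepsilon)$ and conditional standard deviation $s+O(\varepsilon)$.

By (4.6), its centered version is a sum of conditionally independent variables $X_k=X_k'+X_k''$, where $|X_k'|\le C|Y_{k-1}|/q$ for $k\le m$, $X_{m+1}'=0$, and $\sum\mathbb E_{\mathcal G}(X_k'')^2\le C\varepsilon^2$. Therefore
$$\sum_k\mathbb E_{\mathcal G}\min\{X_k^2,|X_k|^3\}\le8\sum_k\mathbb E_{\mathcal G}\big(|X_k'|^3+(X_k'')^2\big)\le C\Big(\frac{\Lambda}{q\sqrt N}+\varepsilon^2\Big)\le C\bar\eta.$$
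By Theorem A.2, both $\mathbb P_{\mathcal G}(S(\delta)<0)$ and $\mathbb P_{\mathcal G}(S(\delta)\le0)$ equal
$$\Phi\Big(\frac{z-U+O(\varepsilon)}{s+O(\varepsilon)}\Big)+O(\bar\eta)=\Phi\Big(\frac{z-U}s\Big)+O\Big(\frac{\varepsilon}{(1+|z-U|)^3}+\bar\eta\Big).$$
The last error is $O(\bar\eta(1+|U|)^3)$. The normal law with mean $U$ and variance $s^2$ puts mass at most $C(1+|U|)^6z_0^{-6}$ outside $(-z_0,z_0)$. Thus (4.1), monotonicity in $z$ and continuity of $\Phi$ give (4.9).

By Proposition 4.1, parts (3) and (5) of Lemma 4.1, and Hölder's inequality,
$$\mathbb E\big[\mathbb I_\Omega\bar\eta(1+|U|)^6\big]\le CN^{-1/2}.$$
Also $\mathbb P(\Omega^c)\le m\mathbb P(|\xi_1|>\sqrt m)\le C\ell(n_*)$ by (4.5). Taking $z=x\nu^2q/n$ in (4.9) proves the assertion for $D_n$.

For $T_n$, truncation at $\sqrt n$ and Chebyshev's inequality give
$$\mathbb P\Big(\sum_{i=1}^n\epsilon_i^2>2n\Big)\le n\mathbb P(|\epsilon_1|>\sqrt n)+n^{-1}\mathbb E\big[\epsilon_1^4\mathbb I_{\{|\epsilon_1|\le\sqrt n\}}\big]\le\ell(n).$$
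Outside this event, the formula for $x_j$ and the triangle inequality give
$$|\sqrt{V_n}-\nu^2q|\le C(\sqrt n+|Y_m|)\le C\Lambda/\sqrt N\le C\bar\eta q.$$
There, when $C\bar\eta\le1/2$, the event $\{T_n\le x\}$ lies between the two events $\{\lambda q\hat\delta\le x/(1\pm C\bar\eta)\}$. Their thresholds are $\mathcal G$-measurable. Apply (4.9) and (4.2), and take expectations as before. When $C\bar\eta>1/2$, the required conditional bound is trivial. ∎

Let $(\xi_k',\zeta_k')$ be independent centered Gaussian pairs with the covariance of $(\xi_1,\zeta_1)$. From now on a prime marks quantities built from these pairs and the same $Y_0$. Note that
$$\operatorname{Var}\zeta_1=1-s^2,\qquad\beta:=\mathbb E\xi_1\zeta_1=\mathbb E\xi_1\psi_1(0)=\frac{4\rho^3\mathbb E|\epsilon_1|}{\nu^2}=r+O(1/N).\tag{4.10}$$

**Proposition 4.3.** *Uniformly in $x$ and $\alpha$, we have $|\mathbb EH(M,q)-\mathbb EH(M',q')|\le C\ell(n_*)$.*

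*Proof.* Write $H=\Phi(w/s)$. The variable $w$ is affine in $M$, and it satisfies $|q^j\partial_q^jw|\le C(|w|+|U|)$ and $|q^{j+1}\partial_M\partial_q^jw|\le C$. The derivatives of $\Phi$ absorb all powers of $w$. So, uniformly in $x$,
$$|\partial_M^i\partial_q^jH|\le C(1+|U|)^jq^{-i-j},\qquad i+j\le3.\tag{4.11}$$

Fix $k$. Use the original pairs before $k$, a constant pair $(u,v)$ at $k$, and the Gaussian pairs after $k$. Let $F_k(u,v)=\mathbb EH$ for this chain, and put $L=|Y_{k-1}|/q$.

Let $\mathsf D$ be differentiation of $(\mathbf Y,\boldsymbol\zeta)$ in a nonrandom direction $(\mathbf b,\mathbf c)$ supported on coordinates greater than $k$. Then $\mathsf DY_{k-1}=0$ and
$$|\mathsf D^jq|\le C|\mathbf b|^jq^{1-j},\qquad\mathsf DM=\langle\mathbf b,\boldsymbol\zeta\rangle+\langle\mathbf Y,\mathbf c\rangle,\qquad\mathsf D^2M=2\langle\mathbf b,\mathbf c\rangle.$$
Since $\partial_v=Y_{k-1}\partial_M$, the chain rule and (4.11) give, for $i+j\le3$,
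$$|\mathsf D^j\partial_v^iH|\le CL^i\Big(\frac{(1+|U|)|\mathbf b|+|\langle\mathbf b,\boldsymbol\zeta\rangle|}q+|\mathbf c|\Big)^j.\tag{4.12}$$
The variable $\langle\mathbf b,\boldsymbol\zeta\rangle$ is centered Gaussian with variance at most $|\mathbf b|^2$. By Lemma 4.1(3), the numerator in (4.12) is therefore $|\mathbf b|\,O_*(1+|v|)$.

Almost surely, the line through $\mathbf Y$ in a given direction misses the origin. By Lemma 4.1(1), the derivatives in (4.12), and likewise mixed ones, are bounded in $L^2$ locally uniformly in $(u,v)$. This justifies the differentiations under the expectation and the integrations by parts below.

We claim that there is a random variable $\Theta\ge0$, depending on $(u,v)$, such that
$$|\partial_u^j\partial_v^iF_k|\le C\,\mathbb E[L^i\Theta^j]\quad(i+j\le3),\qquad\mathbb E\Theta^j\le C(1+|v|)^jw_kN^{1-j/2}\quad(j=2,3).\tag{4.13}$$

*Case 1: $\theta\le1$ or $k>m-N$.* The derivative $\partial_u$ has direction $(\mathbf b_k,0)$, and $|\mathbf b_k|\le C\sqrt N$. By (4.12) and Lemma 4.1(1), we can take $\Theta=O_*((1+|v|)m^{-1/2})$. This gives (4.13), since $w_k\ge1/m$.

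*Case 2: $\theta>1$ and $k\le m-N$.* Now $|\mathbf b_k|$ may be exponentially large. Put $q_0=\sqrt N|\mathbf b_k|$ and $\Pi=\min\{1,q_0/q\}$. Since $q_0\le\theta^{1-k}h$, Lemma 4.1(2) gives
$$\mathbb E\Pi^4\le\mathbb E(q_0/q)^{1/2}\le C\theta^{-k/2}.\tag{4.14}$$
Fix a smooth function $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $H_2=\chi(q/q_0)H$ and $H_1=H-H_2$. Both satisfy (4.11), and hence (4.12). Below, $\Xi$ denotes a variable that is $O_*(1+|v|)$. Since $H_1$ vanishes for $q\le q_0$,
$$|\partial_u^j\partial_v^iH_1|\le CL^i(\Xi N^{-1/2}\Pi)^j.$$

For $H_2$, we cancel the change in $u$ by shifting the next $N$ Gaussian innovations. Write $\zeta_l'=\beta\xi_l'+\zeta_l''$, with $\zeta_l''$ independent of $\xi_l'$, and keep the $\zeta''_l$ fixed. Put
$$g_l=\frac{\theta^{l-k}}N\mathbb I_{\{k<l\le k+N\}},\qquad\mathsf D_g=\sum_lg_l\frac{\partial}{\partial\xi_l'},\qquad\mathsf D_0=\partial_u-\mathsf D_g.$$
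Then $|g|\le CN^{-1/2}$, and $\mathsf D_0Y_l=\theta^{l-k}(1-(l-k)/N)_+$ for $l\ge k$. Thus the direction of $\mathsf D_0$ has $|\mathbf b|\le C\sqrt N$ and $\mathbf c=-\beta g$. For this direction the bracket in (4.12) is at most $\Xi N^{-1/2}$.

Let ${\rm He}_l$ be the Hermite polynomials for the standard normal law, and let $Z=\sum_lg_l\xi_l'/|g|$. Gaussian integration by parts gives
$$\mathbb E\,\partial_u^j\partial_v^iH_2=\sum_{l=0}^j\binom jl|g|^l\,\mathbb E\big[{\rm He}_l(Z)\,\mathsf D_0^{j-l}\partial_v^iH_2\big].$$
On the support of $H_2$ we have $\Pi\ge1/2$. After adding $1+|Z|$ to $\Xi$, the right side is therefore bounded in absolute value by $C\,\mathbb E[L^i(\Xi N^{-1/2}\Pi)^j]$. Take $\Theta=\Xi N^{-1/2}\Pi$. The Cauchy–Schwarz inequality and (4.14) prove (4.13), since $w_k\ge\theta^{-k/4}/N$.

It follows from (4.13), Lemma 4.1(4) and Young's inequality that
$$|\partial_u^2F_k(u,v)|+\sqrt N|\partial_u^3F_k(u,v)|+\sqrt N\sum_{j=0}^2|\partial_u^j\partial_v^{3-j}F_k(0,v)|\le Cw_k(1+|v|)^3.$$
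Let $P_k$ be the quadratic Taylor polynomial of $F_k$ at the origin. Expand first in $u$, and then expand the coefficients in $v$ at $u=0$. This yields
$$|F_k-P_k|(u,v)\le Cw_k(1+|v|)^3\Big(u^2\min\Big\{1,\frac{|u|}{\sqrt N}\Big\}+\frac{|v|^3+|u|v^2+u^2|v|}{\sqrt N}\Big).$$
The polynomial $P_k$ has the same mean under the two pairs, and $\zeta_k$ is bounded. By (4.5),
$$|\mathbb EF_k(\xi_k,\zeta_k)-\mathbb EF_k(\xi_k',\zeta_k')|\le Cw_k\ell(n_*).$$
These differences telescope, and $\sum_kw_k\le C$. ∎

**Proof of Theorem 2.1.** By Propositions 4.2 and 4.3, it remains to compare $\mathbb EH(M',q')$ with (4.3). Put $\tau'=\sum_kY_{k-1}'\xi_k'/q'$. Lemma 4.1(3), applied to the pairs $(\xi_k',\xi_k')$, gives $\tau'=O_*(1)$. Given the $\xi_k'$, the variable $U'$ is normal with mean $\beta\tau'$ and variance $1-s^2-\beta^2$. Hence
$$\mathbb EH(M',q')=\mathbb E\,\Phi\Big(\frac{x(\nu^2q'/n)^\alpha-\beta\tau'}{\sqrt{1-\beta^2}}\Big).\tag{4.15}$$

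On $[0,n]$, put $X_t=\sqrt nJ(t/n)$ and $\widetilde W_t=\sqrt nW(t/n)$. Then $X_0=y_0$ and ${\rm d}X=(\log|\rho|)X\,{\rm d}t+{\rm d}\widetilde W$. With $Q^2=\int_0^nX_t^2\,{\rm d}t$, we have $\|J\|=Q/n$ and $\tau Q=\int_0^nX\,{\rm d}\widetilde W$. Realize the Gaussian innovations as
$$\xi_k'=\frac1{\nu_0}\int_{4k-4}^{4k}|\rho|^{4k-t}\,{\rm d}\widetilde W_t,\qquad\nu_0=\Big(\int_0^4|\rho|^{2t}\,{\rm d}t\Big)^{1/2}=2+O(1/N).$$
Then $X_{4k}=\nu_0Y_k'+(\nu-\nu_0)\mathbb EY_k'$.

For $4k-4\le t<4k$, the variable $X_t-2Y_{k-1}'$ is Gaussian with second moment at most $C(1+N^{-2}\mathbb E(Y_{k-1}')^2)$. Also, $\widetilde W_{4k}-\widetilde W_{4k-4}-2\xi_k'$ is centered Gaussian, is independent of the past, and has variance $O(N^{-2})$. The Minkowski and Burkholder inequalities therefore give
$$\Big|\Big(\int_0^{4m}X_t^2\,{\rm d}t\Big)^{1/2}-4q'\Big|+\Big|\int_0^{4m}X\,{\rm d}\widetilde W-4q'\tau'\Big|=O_*(\sqrt m+B/N).$$
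The interval $[4m,n]$ changes each of these quantities by $(1+|X_{4m}|)O_*(1)$, and $|X_{4m}|\le C(\Lambda'/\sqrt N+B/N)$. Using parts (1) and (5) of Lemma 4.1, we obtain
$$\Big|\frac Q{\nu^2q'}-1\Big|+\Big|\frac{\tau Q}{\nu^2q'}-\tau'\Big|\le\Xi\Big(\frac1{\sqrt N}+\frac B{Nq'}\Big),\qquad\Xi=O_*(1).$$
When the right side is at most $1/2$, the difference $|\tau-\tau'|$ is at most $2(1+|\tau'|)$ times the right side. By (4.2) and (4.10), after enlarging $\Xi$, the integrands in (4.3) and (4.15) differ by at most
$$\min\Big\{1,\ \Xi\Big(\frac1{\sqrt N}+\frac B{Nq'}\Big)\Big\}\le N^{-1/2}\big(\Xi+(\Xi B/q')^{1/2}\big).$$
Lemma 4.1(2) gives $\mathbb E(B/q')^{3/5}\le C$. By Hölder's inequality, the last bound has mean at most $CN^{-1/2}$. This proves (2.1). The final assertion follows from $\ell(u)\le u^{-\delta/2}\mathbb E|\epsilon_1|^{2+\delta}$. ∎

**Proof of Theorem 2.2.** Put $A^2=\sum_{i=1}^n\rho^{2i-2}$, $t_i=\rho^{i-1}/A$ and $\Gamma=\sum_it_i^3$. Summing geometric series shows that $\max_it_i$ and $\Gamma$ both lie between $cn_*^{-1/2}$ and $Cn_*^{-1/2}$.

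Fix $n$ and $\rho$, and let $y_0\to\infty$. For either $\delta=1/(2f(0)\sqrt{V_n})$ or $\delta=1/(2f(0)Ay_0)$, almost surely
$$\frac{S(\delta)}{Ay_0}\to S_\infty=\sum_it_i\operatorname{sign}\Big(\epsilon_i-\frac{t_i}{2f(0)}\Big).$$
Let $Z$ be either $T_n$ or $Ay_0D_n/n$. By (4.1),
$$\liminf\mathbb P(Z\le1)\ge\mathbb P(S_\infty<0),\qquad\limsup\mathbb P(Z<1)\le\mathbb P(S_\infty\le0).\tag{4.16}$$
The approximating distribution functions are continuous. Since $J(t)/a\to e^{\gamma t}$, their values at the corresponding points tend to $\Phi(1)$ and to
$$\Phi\Big(\Big(\int_0^1\rho^{2t}\,{\rm d}t\Big)^{1/2}\Big)=\Phi(1)+O(1/n_*),$$
respectively.

Now $\mathbb E\operatorname{sign}(\epsilon_1-t)=-2f(0)t-f'(0)t^2+o(t^2)$. Thus, as $n_*\to\infty$,
$$-\mathbb ES_\infty=1+\frac{f'(0)}{4f(0)^2}\Gamma+o(\Gamma),\qquad\operatorname{Var}S_\infty=1+o(\Gamma).$$
A variable with values $\pm1$ has third absolute central moment at most one. By Theorem A.2, each probability involving $S_\infty$ in (4.16) differs from
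$$\Phi(1)+\phi(1)\frac{f'(0)}{4f(0)^2}\Gamma$$
by at most $(1+o(1))\Gamma$. The second term has absolute value at least $5\phi(1)\Gamma>1.2\,\Gamma$. Use the first inequality in (4.16) if $f'(0)>0$, and the second otherwise. For large $n_*$, both lower limits of the distances are at least $\Gamma/10$. ∎

### 4.2. The case $n(\rho_n-1)\to0$ with a distant initial value

We need an expansion of the diffusion laws for large initial values. It is proved in the Appendix.

**Lemma 4.3.** *Uniformly in $|a|\ge1$, $|\gamma|\le1$, $\alpha\in\{0,1\}$ and $z\in\mathbb R$,*
$$\mathbb P\big(\mathscr L(\gamma,a)\le z(\|J\|/|a|)^\alpha\big)=\Phi(z)+\frac r{2|a|}(1+\alpha z^2)\phi(z)+O(a^{-2}+|\gamma|).$$

**Proof of Theorem 2.3.** Write $\omega=\omega_n$ and $X=y_0/\sqrt{v_n}$, so that $a=X/\omega$. In both settings, for large $n$, we have $n_*=n$ and $|\gamma|\le\omega^2$, and every coefficient of the noise in $X$ is at most $n^{-1/2}$. Let $Z$ be standard normal. Theorem A.2, with a passage to the limit in (a), gives
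$$d_K(X,Z)\le C\ell(n).\tag{4.17}$$

The first statistic in the theorem is $D_n/\omega$. By Theorem 2.1, the two probabilities to be expanded equal
$$\mathbb P\big(\mathscr L(\gamma,a)\le z(\|J\|/|a|)^\alpha\big)+O(\ell(n)),\qquad z=x|X|^\alpha,$$
with $\alpha=1$ and $\alpha=0$, respectively. Condition on $X$, and apply Lemma 4.3 on $\{|X|\ge\omega\}$. We obtain
$$\mathbb E\Big[\Phi(z)+\frac{r\omega}{2|X|}(1+\alpha z^2)\phi(z)\mathbb I_{\{|X|\ge\omega\}}\Big]+O\big(\mathbb E\min\{1,\omega^2/X^2\}+\omega^2+\ell(n)\big).$$
As functions of $X$, both integrands have total variation bounded uniformly in $x$ and $\omega$. By (4.17), we may replace $X$ by $Z$ at cost $O(\ell(n))$. Note that $\mathbb E\min\{1,\omega^2/Z^2\}=O(\omega)$.

For $\alpha=0$, the correction to $\Phi(x)$ is
$$r\omega\phi(x)\int_\omega^\infty\frac{\phi(u)}u\,{\rm d}u=\frac{r\omega}{2\pi}e^{-x^2/2}\log\frac1\omega+O(\omega).$$
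For $\alpha=1$, we have $\mathbb E\Phi(x|Z|)=\mathbb P(\mathcal C\le x)$, and the correction is
$$\frac{r\omega}{2\pi}\int_\omega^\infty\Big(\frac1u+x^2u\Big)e^{-(1+x^2)u^2/2}\,{\rm d}u=\frac{r\omega}{2\pi}\log_+\frac1{\omega\sqrt{1+x^2}}+O(\omega).$$
Both leading corrections are largest at $x=0$, which gives the last assertion. ∎

## Technical appendix and proofs

**Theorem A.1** (Rudelson and Vershynin, 2015). *Let a random vector have independent coordinates with densities bounded by $K$. Its orthogonal projection onto any $d$-dimensional subspace has a density bounded by $(C_0K)^d$, where $C_0$ is an absolute constant.*

**Theorem A.2** (Chen and Shao, 2001; van Beek, 1972). *Let $X_1,\dots,X_n$ be independent and centered, with $\sum\mathbb EX_i^2=1$. The Kolmogorov distance between $\sum X_i$ and the standard normal law is at most $4.1\sum\mathbb E\min\{X_i^2,|X_i|^3\}$. It is also at most $\sum\mathbb E|X_i|^3$.*

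**Proof of Lemma 4.1.** (1). Choose an interval $I\subset[1,m-1]$ of $l\ge m/6$ regular indices that have not been conditioned on. Condition on all the other $\xi_j$. Then
$$(Y_j)_{j\in I}=\mathbf A(\xi_I+\mathbf d),\qquad\mathbf A^{-1}={\rm Id}-\theta\mathbf S,$$
where $\mathbf d$ is constant and $\mathbf S$ is the lower shift matrix.

Fix an integer $p\ge1$, and put $d=(p+1)\lceil m/N\rceil$. For large $N$, we have $d\le l$. Let $\mathbf w$ lie in the span of the vectors $(\sin(\pi ij/(l+1)))_{i\le l}$, $1\le j\le d$. These are the first eigenvectors of the discrete Dirichlet Laplacian, so $|\mathbf w-\mathbf S\mathbf w|\le\pi d|\mathbf w|/(l+1)$. By (4.4), $|\mathbf A^{-1}\mathbf w|\le C_p|\mathbf w|/N$.

Hence $\mathbf A$ has $d$ singular values of size at least $c_pN$. It follows that $q\ge c_pN|\mathbf P(\xi_I+\mathbf d)|$ for an orthogonal projection $\mathbf P$ of rank $d$. A ball of radius $t\sqrt d$ in $\mathbb R^d$ has volume at most $(Ct)^d$. Theorem A.1 now gives
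$$\mathbb P(q\le c_pt\sqrt{mN})\le\min\{1,(Ct)^d\}\le(Ct)^{p+1},$$
which bounds the $p$th moment of $\sqrt{mN}/q$.

(2). If $\theta\le1$, then $|\mathbf b_k|^2\le CN$. If $\theta>1$, then $|\mathbf b_k|\le\theta^{1-k}|\mathbf b_1|$. In both cases,
$$\mathbb E|\mathbf Y-\mathbb E\mathbf Y|^2\le\sum_k|\mathbf b_k|^2\le Ch^2,\tag{A.1}$$
so $\mathbb Eq^2\le CB^2$.

For $\theta\le1$, the bound $\mathbb P(q\le th)\le Ct$ follows from (1). For $\theta>1$ and $k\le N$,
$$\langle\mathbf b_k,\mathbf b_1\rangle=\theta^{1-k}\sum_{i=k-1}^{m-2}\theta^{2i}\ge c|\mathbf b_1|^2.$$
Thus $\langle\mathbf Y,\mathbf b_1\rangle/|\mathbf b_1|$ is an affine function of the regular $\xi_k$ whose coefficient vector has norm at least $ch$. By Theorem A.1 with $d=1$, its density is at most $C/h$. Its absolute value is at most $q$, so the same bound follows.

For the last assertion, let $t\le1/4$. If $|\mathbb E\mathbf Y|\le t^{-1/3}h$, then $tB\le2t^{2/3}h$, and the preceding bound applies. Otherwise, $q\le tB$ implies $q\le|\mathbb E\mathbf Y|/2$, and hence $|\mathbf Y-\mathbb E\mathbf Y|\ge t^{-1/3}h/2$. Now use (A.1).

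(3). Remove the exceptional term from $M$, and call the rest $M_0$. Then $|U|\le|v|+|M_0|/q$. Successive conditioning gives $\mathbb E\exp(tM_0-Kt^2q^2)\le1$ for all real $t$. Therefore
$$\mathbb P(|M_0|>x,\ q\le y)\le2e^{-x^2/(4Ky^2)}.$$
Cover $[Be^{-t},Be^t]$ by at most $2t+2$ intervals of the form $[y/e,y]$. Together with (2), this yields
$$\mathbb P(|M_0|>tq)\le Ce^{-2t/3}+C(1+t)e^{-ct^2}.$$

(4). Put $L=|Y_{k-1}|/q\le1$. For $1\le l\le N$, choose an interval $I\subset[0,m-1]$ of $l$ indices containing $k-1$. Let
$$\Delta^2=\sum_{i\in I}(Y_i-\theta^{i-k+1}Y_{k-1})^2.$$
This depends only on the innovations indexed by $I$, and $\mathbb E\Delta^2\le Cl^2$. By (4.4), $\sqrt l\,|Y_{k-1}|\le e(q+\Delta)$. Conditioning on these innovations and using (1), we get
$$\mathbb P(L>2e/\sqrt l)\le\mathbb E(\Delta/q)^2\le Cl^2/(mN).$$
Thus $\mathbb P(L>t)\le Ct^{-4}/(mN)$ for $t\ge2e/\sqrt N$. Integration gives
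$$\mathbb EL^3\le\frac C{m\sqrt N}+CN^{-3/2}\,\mathbb E\min\{1,NL^2\}.$$
It remains to bound the last expectation by $CNw_k$.

Suppose that $\theta\le1$. Write $Y_{k-1}=\theta^{k-1}Y_0+Z'+Z''$, where $Z'$ and $Z''$ collect the innovations with indices at most $m/2$ and greater than $m/2$. Each has second moment at most $CN$. Conditioning on one half at a time and using (1), we find
$$\mathbb E(Z'/q)^2+\mathbb E(Z''/q)^2\le C/m.$$
Also $\sqrt N|Y_0|\le CB$. Hence, by (2),
$$\mathbb E\min\{1,NL^2\}\le CN/m+C\,\mathbb E(\theta^kB/q)^{1/4}\le C(N/m+\theta^{k/4}).$$

Suppose that $\theta>1$. Then $\mathbb EY_{k-1}^2\le C\theta^{2k}(Y_0^2+N)$ and $B^2\ge cN\theta^{2m}(Y_0^2+N)$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\min\{1,NL^2\}\le\mathbb E\Big(\frac{\sqrt N|Y_{k-1}|}B\cdot\frac Bq\Big)^{1/4}\le C\theta^{-(m-k)/4}.$$

(5). Let $\Sigma=\max_{k\le m}|\xi_1+\dots+\xi_k|$. For $|i-j|\le N$, summation by parts gives $|Y_i-\theta^{i-j}Y_j|\le C\Sigma$. For each $j$, use this for $N$ indices $i\in[0,m-1]$. We obtain
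$$\Lambda\le C\big(q+\sqrt N\,\Sigma+\sqrt{mN}\big).\tag{A.2}$$
Doob's inequality gives $\mathbb E\Sigma^2\le4m$. Since $mN\le2h^2$, the first assertion follows.

On $\Omega$, each $\xi_k$ equals its truncation at $\sqrt m$, whose mean is at most $m^{-1/2}$ in absolute value. The inequalities of Doob and Rosenthal then give $\mathbb I_\Omega\Sigma=O_*(\sqrt m)$. For Gaussian variables, $\Sigma=O_*(\sqrt m)$ without truncation. Combine this with (A.2) and (1). ∎

**Proof of Lemma 4.2.** Choose $u_0>0$ such that $f\ge c$ on $[-u_0,u_0]$. Put $d_j=\rho^{4-j}/\nu$, so that $1/4\le|d_j|\le1$. Let $p$ and $p_j$ be the densities of $\xi$ and of $\xi^{(j)}=\xi-d_je_j$. As the conditional law given $\xi=x$, we use the normalized product density on the hyperplane $\sum d_je_j=x$.

(1). Consider the set where $-u_0/10<e_1<0$ and $u_0/3<e_2<u_0/2$. On it, the translation
$$(e_1,e_2)\mapsto(e_1+u_0/10,\ e_2-\rho u_0/10)$$
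preserves $\xi$, stays in $[-u_0,u_0]^2$, and increases $\psi(0)$ by $2/\nu$. So $|\psi(0)-\mu(0,\xi)|\ge1/\nu$ at one of each two corresponding points. Integration gives $s^2\ge c$. Also $s^2\le\operatorname{Var}\psi(0)=1$.

(2). The conditional density of $e_j$ at $u$ is $f(u)p_j(\xi-d_ju)/p(\xi)$. Hence the integral formula holds with
$$\dot\mu(t,\xi)=-2\sum_j\rho^{2j-2}f(u_j)\frac{p_j(\xi-d_ju_j)}{p(\xi)},\qquad u_j=\nu\rho^{j-1}t.$$
Partition $\mathbb R$ into intervals $I$ of length $u_0/8$. If $|u|\le u_0/8$ and $x-d_ju\in I$, then
$$p(x)=\int p_j(x-d_jw)f(w)\,{\rm d}w\ge c\int_{x-u_0/4}^{x+u_0/4}p_j\ge c\int_Ip_j.$$
In particular, $p_j(x-d_ju)=0$ for almost every $x$ with $p(x)=0$. Therefore
$$\mathbb E\dot\mu(t,\xi)=-2\sum_j\rho^{2j-2}f(u_j)=-\lambda+O(|t|).$$
The same lower bound gives
$$\int_{\{p>0\}}\frac{p_j(x-d_ju)^2}{p(x)}\,{\rm d}x\le C\sum_I\operatorname*{ess\,sup}_Ip_j.$$

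When the three terms of $\xi^{(j)}$ sum to $x$, one of them has absolute value at least $|x|/3$. In the convolution, bound the density of another term by its supremum. This gives $p_j(x)\le C\,\mathbb P(|\epsilon_1|\ge|x|/3)$. Since $\mathbb E|\epsilon_1|<\infty$, the last sum is bounded, and so is $\mathbb E\dot\mu(t,\xi)^2$.

(3). Parametrize the hyperplane by $(e_i)_{i\ne j}$, and bound the density of $e_j$ by its supremum. This gives
$$p(x)\,\mathbb P(|e_j-t|\le\varepsilon Z_j\mid\xi=x)\le C\,\mathbb P\big(|x-d_jt-\xi^{(j)}|\le\varepsilon Z_j\big).$$
On the last event, $|x|\le1+4Z_j$. Split the event according to the index $i$ with $Z_j=|e_i|$. Given $e_i$, the variable $\xi^{(j)}$ has a bounded density. So the right side is at most
$$C\varepsilon\,\mathbb E\big[|\epsilon_1|\mathbb I_{\{|x|\le1+4|\epsilon_1|\}}\big].$$
On $\{p>0\}$, define $G$ by equating this to $\varepsilon p(x)G(x)$. Then $\mathbb EG(\xi)\le C\,\mathbb E[|\epsilon_1|(1+4|\epsilon_1|)]\le C$. ∎

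**Proof of Lemma 4.3.** By symmetry we take $a\ge1$. Put $\varepsilon=a^{-2}+|\gamma|$, $u=\|J\|/a$ and $\overline W=\int_0^1W(t)\,{\rm d}t$. By Gronwall's inequality, $J/a=1+W/a+R$, where $R$ is adapted and every $L^p$ norm of $\sup_t|R(t)|$ is $O(|\gamma|)$. For every $g\in L^2[0,1]$,
$$\Big|\|1+g\|-1-\int_0^1g\Big|\le C\|g\|^2.$$
It follows that $u=1+\overline W/a+O(\varepsilon)$ in every $L^p$. The event $\mathcal A=\{|u-1|\le1/2\}$ has probability $1-O(\varepsilon)$. On it, again in every $L^p$,
$$\tau=W(1)+\frac{\mathcal Q}a+O(\varepsilon),\qquad\mathcal Q=\frac{W(1)^2-1}2-W(1)\overline W.$$

Put $s_0=\sqrt{1-r^2}$. By (4.3), the required probability is $\mathbb E\Phi((zu^\alpha-r\tau)/s_0)$. For $1/2\le u\le3/2$, the first and second derivatives of this integrand in $(u,\tau)$ are bounded by $C(1+|\tau|)^2$, uniformly in $z$. Expand it on $\mathcal A$ around $(1,W(1))$. By the Cauchy–Schwarz inequality, removing the indicator of $\mathcal A$ from the linear term costs $O(a^{-1}\varepsilon^{1/2})=O(\varepsilon)$. The probability is therefore
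$$\Phi(z)+\frac1a\,\mathbb E\Big[\frac1{s_0}\phi\Big(\frac{z-rW(1)}{s_0}\Big)\big(\alpha z\overline W-r\mathcal Q\big)\Big]+O(\varepsilon).$$
Given $W(1)$, the variables $\overline W$ and $\mathcal Q$ have means $W(1)/2$ and $-1/2$. Moreover,
$$\mathbb E\Big[\frac1{s_0}\phi\Big(\frac{z-rW(1)}{s_0}\Big)\Big]=\phi(z),\qquad\mathbb E\Big[\frac{W(1)}{s_0}\phi\Big(\frac{z-rW(1)}{s_0}\Big)\Big]=rz\phi(z).$$
Substitution gives the stated expansion. ∎
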